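\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{A Short Proof that Gradient Descent Learns a One-hidden-layer CNN:\\
Alignment Pays for Norm Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Lee, Tian, P\'oczos and Singh showed that weight-normalized gradient
descent learns both layers of a non-overlapping convolutional ReLU network
with Gaussian input, in a slow phase followed by a fast one. We give a short,
self-contained proof of their theorem. It uses two facts: the recursion for
the output weights can be solved in closed form, and each step lengthens the
filter by at most half of its progress toward the teacher. One contraction
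estimate then gives both phases. The proof also removes the requirement that
the step size shrink with the initial signal, and it bounds the slow phase
logarithmically in the initial correlation.
\end{abstract}

\section{Introduction}

Convolutional networks are trained by gradient methods on non-convex losses,
and there are few models in which one can follow this training from start to
finish. \citet{du2018} analyzed one such model. Both of its layers are
unknown and its loss can have a spurious local minimum, yet gradient descent
reaches the global minimum from an explicit region of starting points. Beyond
the formulas for the loss and its gradient, their proof takes ten lemmas and
two corollaries. We ask:
\begin{center}
\emph{How much of the trajectory must one track to prove this theorem?}
\end{center}

The input consists of $k$ independent patches $Z_1,\dots,Z_k\sim N(0,I_p)$,
and $\sigma(x)=\max(x,0)$. The teacher has a nonzero filter
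$w^*\in\mathbb R^p$ and nonzero output weights $a^*\in\mathbb R^k$. The
student uses weight normalization \citep{salimans2016}, so its population
loss is
\[
\ell(v,a)=\frac12\,\mathbb E\Big[\Big(\sum_{i=1}^k a_i
\frac{\sigma(Z_i^\top v)}{\norm v}-\sum_{i=1}^k a_i^*\,
\sigma(Z_i^\top w^*)\Big)^2\Big].
\]
The algorithm is gradient descent with one fixed step size $\eta$:
\[
v^{t+1}=v^t-\eta\nabla_v\ell(v^t,a^t),\qquad
a^{t+1}=a^t-\eta\nabla_a\ell(v^t,a^t).
\]

\paragraph{Main Contributions.}
We prove the main theorem of \citet[Theorem 4.1]{du2018} from two short
lemmas, with explicit constants and without using any of their results. Our
step size condition is weaker than theirs and our bound on the first phase is
smaller. Section~\ref{sec:compare} compares the two statements, including the
normalizations that theirs leaves implicit.

\paragraph{Technical Insights.}
Three parts of the original argument become unnecessary.

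The first is the bootstrap between angle and norm. The norm of $v^t$ grows,
which slows the rotation of $v^t$. Du et al.\ bound the norm by summing a
convergence rate for the angle, and they need the norm bound to get that
rate. We observe that $2\norm v-v^\top w^*/\norm{w^*}$ never increases. This
bounds the norm before any rate is known.

The second is the family of inductions for the output layer, one for
$\one^\top a^t$ and others for the lower and upper bounds on
$(a^t)^\top a^*$. The update of $a^t$ is linear with a constant matrix, so we
solve it. Both bounds can be read off the solution, and the hypothesis on
$\one^\top a$ is used only at time zero.

The third is the staged ending, in which the angle, then $\one^\top a^t$, and
then $a^t$ are made accurate. We replace it by the triangle inequality,
applied to the same solution.

\paragraph{Organization.}
After reviewing earlier work in Section~\ref{sec:rel}, we write out the
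updates in Section~\ref{sec:pre} and state the theorem in
Section~\ref{sec:main}. Section~\ref{sec:proof} contains the whole
convergence proof. The appendices contain a standard Gaussian integral and
examples concerning the hypotheses.

\section{Related Works}\label{sec:rel}

\paragraph{The same network.}
\citet{brutzkus2017} treated non-overlapping filters with fixed output
weights. The closest work is \citet{du2018}, which contains the only earlier
proof we know for the algorithm above. The region of initialization is
theirs. So is the underlying mechanism, that the two layers reinforce each
other's alignment with the teacher. In particular, the lower bound in our
Lemma~\ref{lem:out} is a summed form of an inequality in the proof of their
Lemma C.1.

\paragraph{Modified algorithms.}
\citet{zhou2019} add noise, \citet{liu2019} add a shortcut connection, and
\citet{cao2019} use an approximate gradient to handle finite samples and
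general activations. All three renormalize the filter after each step, so
norm growth does not arise for them. They still carry separate invariants for
$\one^\top a^t$ and $(a^t)^\top a^*$. Like them, we measure the error of the
filter by the squared distance between unit vectors, which is twice one minus
the cosine. \citet{cao2019} also remark that restarting a convergence bound
at a later time explains the two phases, and we use that idea.

\paragraph{Norm growth under normalization.}
\citet{salimans2016} noted that the gradient in $v$ is orthogonal to $v$, so
that the norm can only grow. \citet{wu2019} study the resulting dynamics for
least squares. For smooth scale-invariant losses, \citet{arora2019} charge
the growth of the norm to the decrease of the loss, and deduce convergence to
stationarity. Our Lemma~\ref{lem:filter} is a charging argument of the same
kind. It charges the growth to a single coordinate of $v$ and needs no
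smoothness estimate.

\section{Preliminaries}\label{sec:pre}

We write $\norm\cdot$ for the Euclidean norm and $\one$ for the all-ones
vector. By homogeneity, the loss depends on the teacher only through
\[
u=w^*/\norm{w^*}\quad\text{and}\quad b=\norm{w^*}\,a^*.
\]
Let $B=\norm b^2$. For a student $(v,a)$, let $\phi$ be the angle between $v$
and $u$, let $g(\phi)=(\pi-\phi)\cos\phi+\sin\phi$, and put
\[
r=\norm v,\qquad c=\cos\phi,\qquad m=a^\top b,\qquad
\delta=\frac{\pi-g(\phi)}{2\pi}.
\]
A subscript $t$ on a scalar denotes its value at $(v^t,a^t)$. Finally, let
\[
\mu=\frac{\pi-1}{2\pi}\in\Big(\frac13,\frac12\Big),\qquad
\rho=1-\eta\mu,\qquad A=\mu I+\frac{\one\one^\top}{2\pi},\qquad
\norm x_A^2=x^\top Ax.
\]
The following formula is known \citep{cho2009,du2018}. We derive it in
Appendix~\ref{app:formula}.

\begin{thm}\label{thm:formula}
The loss is $\ell=\frac12\norm{a-b}_A^2+\delta m$. As a function of
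$c\in[-1,1]$, the quantity $\delta$ has derivative $-(\pi-\phi)/(2\pi)$.
\end{thm}

This derivative lies in $[-\frac12,0]$, and it is at most $-\frac14$ when
$c\ge0$. Since $\delta=0$ at $c=1$ and $\delta=\mu$ at $c=0$, we get
\begin{equation}\label{eq:delta}
0\le\delta\le\frac{1-c}2\ \text{ for all }c,\qquad
\mu-\delta\ge\frac c4\ \text{ for }c\ge0.
\end{equation}
Differentiating $\ell$, with $\nabla_vc=(ru-cv)/r^2$, gives the updates
\begin{align}
v^{t+1}&=v^t+\lambda_t(r_tu-c_tv^t),
&\lambda_t&=\frac{\eta(\pi-\phi_t)m_t}{2\pi r_t^2},\label{eq:v}\\
a^{t+1}-b&=P(a^t-b)-\eta\delta_tb,&P&=I-\eta A.\label{eq:a}
\end{align}
The increment in \eqref{eq:v} is orthogonal to $v^t$. Hence $r_t$ is
nondecreasing, and the iteration is always defined.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Assume that
\[
\norm{v^0}=1,\quad c_0>0,\quad m_0\ge0,\quad
|\one^\top a^0|\le|\one^\top b|,\quad
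0<\eta\le\min\Big\{\frac1k,\frac1{B+m_0}\Big\},
\]
and let $K=\norm{a^0}^2+B+(\one^\top b)^2$.

\smallskip\noindent
\textbf{(Phase I: Alignment.)} There is
$T_1=O\big(\frac1{\eta Bc_0}+\frac1\eta\big)$ such that, for all $t\ge T_1$,
\[
c_t\ge\tfrac12\qquad\text{and}\qquad \tfrac18B\le m_t\le2B+\rho^tm_0.
\]
\textbf{(Phase II: Fast Convergence.)} Let $T_1$ be any time with
$c_{T_1}=\Omega(1)$, and let $0<\epsilon<1$. There is
\[
T_2=O\Big(\Big(\frac1{\eta B}+\frac1\eta\Big)\log\frac{6K}{\epsilon B}\Big)
\]
such that $\ell(v^t,a^t)\le\epsilon B$ for all $t\ge T_1+T_2$.
\end{thm}

The proof also gives a second bound for the first phase.

\begin{cor}\label{cor:log}
In Phase I one may also take
$T_1=O\big((\frac1{\eta B}+\frac1\eta)\log\frac2{c_0}\big)$.
\end{cor}

A random unit vector $v^0$ typically has $|c_0|$ of order $p^{-1/2}$. For
such a start, the filter size $p$ enters the running time only through
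$\log p$, and it does not enter the step size.

\subsection{Recovering the Original Statement}\label{sec:compare}

Let $M=B+(\one^\top b)^2$. \citet{du2018} assume $c_0>0$, $m_0>0$ and
$|\one^\top a^0|\le|\one^\top a^*|$. They take $\eta$ to be at most a small
constant times the minimum of four terms, two of which are $c_0/M$ and $1/k$.
They conclude that the angle is of constant order (meaning, as in their
proof, $c_{T_1}=\Omega(1)$), that $m_{T_1}=\Theta(B)$, and that the loss at
time $T_1+T_2$ is at most $\epsilon B$. Here
\[
T_1=O\Big(\frac1{\eta c_0\beta^0}+\frac1\eta\Big),\qquad
T_2=\widetilde O\Big(\Big(\frac1{\eta B}+\frac1\eta\Big)
\log\frac1\epsilon\Big),
\]
with $\beta^0=\min\{m_0,(g(\phi_0)-1)B\}$,\footnote{Their theorem misprints
one factor $\norm{w^*}^2$ of $B$ as $\norm{a^*}^2$; compare their Lemma 5.5.}
and $\widetilde O$ hides logarithms of $|\one^\top b|$ and $\norm b$.

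\paragraph{Remark 1: Implicit hypotheses.}
Their proof uses three conditions missing from their statement. It takes
$\norm{v^0}=1$ (their Lemma C.3). It normalizes $\norm{w^*}=1$, so that the
sum condition means $|\one^\top a^0|\le|\one^\top b|$, the form checked in
their Appendix D. And it needs $m_0\le M$, the base case of their Lemma C.2.
Their random initialization has $\norm{v^0}=1$ and
$\norm{a^0}\le|\one^\top b|/\sqrt k\le\norm b$, so it meets all three.
Appendix~\ref{app:examples} shows that their statement is false if any one is
simply dropped. Theorem~\ref{thm:main} keeps the first two and allows any
$m_0\ge0$.

\paragraph{Remark 2: Step size and Phase I.}
If $m_0\le M$, every $\eta\le\min\{1/k,1/(2M)\}$ is admissible in
Theorem~\ref{thm:main}. This includes their range. Since
$\beta^0\le(\pi-1)B$, our bound on $T_1$ implies theirs.

\paragraph{Remark 3: The size of $a^0$.}
If $\norm{a^0}=O(\norm b)$, we get $m_{T_1}=\Theta(B)$ and
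$K/B=O(1+(\one^\top b)^2/B)$, which are their remaining conclusions. For
larger $a^0$ our bounds display the terms $\rho^tm_0$ and $\log\norm{a^0}$.
Neither can be omitted (Appendix~\ref{app:examples}). Their proof establishes
only the lower half of $m_{T_1}=\Theta(B)$, and the corresponding logarithm
appears in their Lemma C.5.

\section{Proof of the Main Result}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. We first
show that the angle never increases and the norm stays bounded. We then
derive the rates.

\subsection{Qualitative Analysis: One Lemma per Layer}

Solving \eqref{eq:a} gives
\begin{equation}\label{eq:solve}
a^t-b=P^t(a^0-b)-\eta\sum_{j=0}^{t-1}\delta_jP^{t-1-j}b.
\end{equation}
The symmetric matrix $P$ has eigenvalue $\rho\ge\frac12$ on $\one^\perp$ and
eigenvalue $\rho-\frac{\eta k}{2\pi}\in[0,\rho]$ on $\one$. Therefore
\begin{equation}\label{eq:P}
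P^n=\rho^n\Big(I-\kappa_n\frac{\one\one^\top}k\Big)
\quad\text{for some }\kappa_n\in[0,1].
\end{equation}

\begin{lem}[Output Layer]\label{lem:out}
For all $t\ge0$,
\[
\eta B\sum_{j=0}^{t-1}\rho^{t-1-j}(\mu-\delta_j)\ \le\ m_t\ \le\
2B+\rho^tm_0.
\]
\end{lem}

\begin{proof}
Let $S=(\one^\top b)(\one^\top b-\one^\top a^0)/k$. The hypothesis on
$\one^\top a^0$ and Cauchy--Schwarz give
$0\le S\le2(\one^\top b)^2/k\le2B$. The inner product of \eqref{eq:solve}
with $b$ reads
\[
m_t=(1-\rho^t)B+\rho^t(m_0+\kappa_tS)
-\eta\sum_{j=0}^{t-1}\delta_j\,b^\top P^{t-1-j}b.
\]
Here $\delta_j\ge0$, and $0\le b^\top P^nb\le\rho^nB$ by \eqref{eq:P}. For
the upper bound, drop the sum. For the lower bound, drop the middle term and
use $1-\rho^t=\eta\mu\sum_{j<t}\rho^{t-1-j}$.
\end{proof}

\begin{lem}[Filter]\label{lem:filter}
If $c_t\ge0$ and $0\le\lambda_t\le1$, then
\[
r_{t+1}(2-c_{t+1})\le r_t(2-c_t)\qquad\text{and}\qquad
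1-c_{t+1}\le(1-\lambda_t/2)(1-c_t).
\]
\end{lem}

\begin{proof}
Let $\Delta=\lambda_tr_t(1-c_t^2)\ge0$. Taking the inner product of
\eqref{eq:v} with $u$, and applying Pythagoras to \eqref{eq:v}, we get
\[
r_{t+1}c_{t+1}=r_tc_t+\Delta,\qquad
r_{t+1}=\sqrt{r_t^2+\lambda_tr_t\Delta}\le r_t+\Delta/2.
\]
Twice the second relation minus the first is the first claim. The second
relation minus the first gives
\[
r_{t+1}(1-c_{t+1})\le r_t(1-c_t)-\Delta/2\le r_t(1-\lambda_t/2)(1-c_t),
\]
because $1-c_t^2\ge1-c_t$. Now divide by $r_{t+1}\ge r_t$.
\end{proof}

Suppose that $c_0,\dots,c_t\ge0$. Lemma~\ref{lem:out} and \eqref{eq:delta}
give $0\le m_t\le2B+m_0$. Since $r_t\ge1$, we have
$0\le\lambda_t\le\eta m_t/2\le1$. So Lemma~\ref{lem:filter} applies, and
$c_{t+1}\ge c_t\ge0$. By induction it applies at every step. Thus $c_t$ is
nondecreasing, and for all $t$,
\begin{equation}\label{eq:norm}
r_t\le r_t(2-c_t)\le2-c_0\le2,\qquad\text{so}\qquad
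\lambda_t\ge\frac{\eta m_t}{16}.
\end{equation}

\subsection{Quantitative Analysis: One Estimate for Both Phases}

Let $\tau=\lceil3/\eta\rceil$, so that $\rho^\tau\le e^{-1}<\frac12$. Fix any
time $s$ and let $t\ge s+\tau$. By \eqref{eq:delta}, all terms of the sum in
Lemma~\ref{lem:out} are nonnegative, and the last $\tau$ of them have
$\mu-\delta_j\ge c_s/4$. Hence
\begin{equation}\label{eq:signal}
m_t\ge\frac{Bc_s}4\cdot\frac{1-\rho^\tau}\mu\ge\frac{Bc_s}4
\qquad(t\ge s+\tau).
\end{equation}
Put $\nu_s=\eta\min\{1,Bc_s\}/128$. By \eqref{eq:norm} and \eqref{eq:signal},
$\lambda_t/2\ge\nu_s$ from time $s+\tau$ on. Lemma~\ref{lem:filter} therefore
gives
\begin{equation}\label{eq:key}
1-c_t\le(1-\nu_s)^{t-s-\tau}(1-c_s)\qquad(t\ge s+\tau).
\end{equation}

\begin{proof}[Proof of Phase I]
By \eqref{eq:key} with $s=0$, we have $c_t\ge1-e^{-1}>\frac12$ from time
$\tau+\lceil1/\nu_0\rceil$ on. By \eqref{eq:signal} with $s$ equal to this
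time, $m_t\ge B/8$ from time $T_1=2\tau+\lceil1/\nu_0\rceil$ on. The upper
bound on $m_t$ is in Lemma~\ref{lem:out}.
\end{proof}

\begin{proof}[Proof of Phase II]
Take $s=T_1$ and $q=1-\nu_s$, so that
$q-\rho\ge\eta(\frac13-\frac1{128})\ge\eta/4$. By \eqref{eq:delta} and
\eqref{eq:key}, $\delta_j\le\frac12q^{j-s-\tau}$ for $j\ge s+\tau$. The same
bound holds for smaller $j$, because $\delta_j\le\frac12$. So for
$t=s+\tau+n$ with $n\ge0$,
\[
\eta\sum_{j=0}^{t-1}\rho^{t-1-j}\delta_j
\le\frac{\eta\,q^{n-1}}2\sum_{i\ge0}\Big(\frac\rho q\Big)^i
=\frac{\eta\,q^n}{2(q-\rho)}\le2q^n.
\]
The matrices $P$ and $A$ share an orthonormal eigenbasis, so
$\norm{Px}_A\le\rho\norm x_A$. Also $\norm{a^0}_A^2$ and $\norm b_A^2$ are at
most $K/2$, and $\rho^t\le q^n$. The triangle inequality in \eqref{eq:solve}
now gives
\[
\norm{a^t-b}_A\le\big(\norm{a^0-b}_A+2\norm b_A\big)q^n\le4\sqrt{K/2}\;q^n.
\]
Since $m_t\le2B+m_0\le3K$, Theorem~\ref{thm:formula} yields
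\[
\ell(v^t,a^t)\le4Kq^{2n}+\tfrac32Kq^n\le6Ke^{-\nu_sn}.
\]
Take $T_2=\tau+\lceil\nu_s^{-1}\log\frac{6K}{\epsilon B}\rceil$. This has the
stated order because $c_s=\Omega(1)$.
\end{proof}

This proves Theorem~\ref{thm:main}. The corollary comes from using
\eqref{eq:key} repeatedly.

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $N=\lceil128/(\eta\min\{1,B\})\rceil$, so that $N\nu_s\ge c_s$ for all
$s$. By \eqref{eq:key},
\[
c_{s+\tau+N}\ge1-e^{-c_s}(1-c_s)\ge1-\frac{1-c_s}{1+c_s}=\frac{2c_s}{1+c_s}.
\]
Until the cosine reaches $\frac12$, it thus grows by a factor of at least
$\frac43$ every $\tau+N$ steps. After $\tau$ further steps,
\eqref{eq:signal} gives $m_t\ge B/8$.
\end{proof}

\section{Conclusion and Future Works}

The two-phase theorem follows from a solved linear recursion for the output
weights and one planar inequality for the filter. Lemma~\ref{lem:filter} uses
only the form of the update \eqref{eq:v}. That form is shared by every
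differentiable loss that depends on $v$ only through its cosine with a fixed
direction, so the lemma may be useful for other normalized single-filter
models. With several filters, the matrix that governs the output layer
changes over time, and \eqref{eq:solve} would need a replacement.

\begin{thebibliography}{9}

\bibitem[Arora et~al.(2019)]{arora2019}
S.~Arora, Z.~Li, and K.~Lyu.
Theoretical analysis of auto rate-tuning by batch normalization.
\emph{ICLR}, 2019. arXiv:1812.03981.

\bibitem[Brutzkus and Globerson(2017)]{brutzkus2017}
A.~Brutzkus and A.~Globerson.
Globally optimal gradient descent for a ConvNet with Gaussian inputs.
\emph{ICML}, 2017. arXiv:1702.07966.

\bibitem[Cao and Gu(2019)]{cao2019}
Y.~Cao and Q.~Gu.
Tight sample complexity of learning one-hidden-layer convolutional neural
networks. \emph{NeurIPS}, 2019. arXiv:1911.05059.

\bibitem[Cho and Saul(2009)]{cho2009}
Y.~Cho and L.~K. Saul.
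Kernel methods for deep learning. \emph{NIPS}, 2009.

\bibitem[Du et~al.(2018)]{du2018}
S.~S. Du, J.~D. Lee, Y.~Tian, B.~P\'oczos, and A.~Singh.
Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious
local minima. \emph{ICML}, 2018. arXiv:1712.00779.

\bibitem[Liu et~al.(2019)]{liu2019}
T.~Liu, M.~Chen, M.~Zhou, S.~S. Du, E.~Zhou, and T.~Zhao.
Towards understanding the importance of shortcut connections in residual
networks. arXiv:1909.04653, 2019.

\bibitem[Salimans and Kingma(2016)]{salimans2016}
T.~Salimans and D.~P. Kingma.
Weight normalization: A simple reparameterization to accelerate training of
deep neural networks. \emph{NIPS}, 2016.

\bibitem[Wu et~al.(2019)]{wu2019}
X.~Wu, E.~Dobriban, T.~Ren, S.~Wu, Z.~Li, S.~Gunasekar, R.~Ward, and Q.~Liu.
Implicit regularization and convergence for weight normalization.
arXiv:1911.07956, 2019.

\bibitem[Zhou et~al.(2019)]{zhou2019}
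M.~Zhou, T.~Liu, Y.~Li, D.~Lin, E.~Zhou, and T.~Zhao.
Towards understanding the importance of noise in training neural networks.
arXiv:1909.03172, 2019.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

Let $w=v/\norm v$, and let $(R,\theta)$ be the polar coordinates of a
standard Gaussian vector in the plane. The pair $(Z_i^\top w,Z_i^\top u)$ has
the law of $(R\cos(\theta-\phi),R\cos\theta)$. Since $\mathbb ER^2=2$,
\[
\mathbb E\big[\sigma(Z_i^\top w)\sigma(Z_i^\top u)\big]
=\frac1\pi\int_{\phi-\pi/2}^{\pi/2}\cos(\theta-\phi)\cos\theta\,d\theta
=\frac{g(\phi)}{2\pi}.
\]
For $i\ne j$, independence gives
$\mathbb E[\sigma(Z_i^\top w)\sigma(Z_j^\top u)]=1/(2\pi)$. So the matrix of
mixed moments of the student's and the teacher's hidden units is
$A-\delta I$. The case $\phi=0$ shows that each network's own second-moment
matrix is $A$. Hence
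\[
\ell=\tfrac12a^\top Aa+\tfrac12b^\top Ab-a^\top(A-\delta I)b
=\tfrac12\norm{a-b}_A^2+\delta m.
\]
Finally, $g'(\phi)=-(\pi-\phi)\sin\phi$ and $dc/d\phi=-\sin\phi$. This gives
the derivative of $\delta$ for $|c|<1$, and by continuity at $c=\pm1$.
\qed

\section{Examples for Section~\ref{sec:compare}}\label{app:examples}

These examples are not used in the proof. In each, $k=p=2$, a small $\eta$ is
fixed, and $L\to\infty$. Unless stated otherwise, $b=(1,0)$ and
$\norm{w^*}=\norm{v^0}=1$. The hypotheses printed in
\citet[Theorem 4.1]{du2018} hold, and the time bounds printed there stay
bounded as $L$ grows. We use two facts: a step of \eqref{eq:v} turns $v^t$ by
an angle of at most $|\lambda_t|$, and \eqref{eq:solve} gives
$\norm{a^t-b}\le\norm{a^0-b}+3\norm b$.

\paragraph{The norm of $v^0$.}
Take $\norm{v^0}=L$, $\phi_0=\pi/4$ and $a^0=b$. Then
$|\lambda_t|=O(L^{-2})$, so the angle stays in $[\pi/8,3\pi/8]$ for
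$\Omega(L^2)$ steps. Minimizing the formula for $\ell$ over $a$ shows that
$\ell\ge\delta B/2$ when $c\ge0$. So the loss stays bounded away from zero
during these steps.

\paragraph{The scale in the sum condition.}
Take $\norm{w^*}=1/(L+1)$, $\phi_0=\pi/4$ and $a^0=(1,L)$. Then
$\one^\top a^0=\one^\top a^*$ and $m_0=1$. The vector $v^1$ does not depend
on $L$ and has $0<\phi_1<\pi/2$, while $m_1=-\eta L/(2\pi)+O(1)$. Hence
$r_2=\Theta(L)$ and $c_2\to-\sin\phi_1<0$. From then on
$|\lambda_t|=O(1/L)$, so the angle stays obtuse for $\Omega(L)$ steps.

\paragraph{The size of $a^0$.}
Take $v^0=u$ and $a^0=b+(L,-L)$. Then $v^t=u$ and $a^t=b+\rho^t(L,-L)$ for
all $t$. So $m_t=1+L\rho^t$ and $\ell(v^t,a^t)=\mu L^2\rho^{2t}$, and each of
$m_t=O(B)$ and $\ell\le\epsilon B$ takes $\Omega(\log L)$ steps. With
$b=(1,1)$ instead, $m_t=B$ for all $t$ and the loss is the same. Thus
Phase II must depend on $\log\norm{a^0}$ even when $m_0\le M$.

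\end{document}
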